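# Reduced Ideals of Posets and the Minimizers of Tractable Finite-Valued Cores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando, Fujishige and Nemoto identified the ideals of a signed poset with the reduced ideals of an ordinary poset, and so optimized over them by a minimum cut. We show that a representation of this kind characterizes tractability in finite-valued constraint satisfaction. For a finite core language on any finite set of labels, either minimization is NP-hard, or the minimizers of every instance correspond to the reduced ideals of a poset given by a directed graph of linear size. In the latter case every nonnegative function expressible in the language also agrees with a cut function, under a fixed encoding and decoding of the labels, up to a factor depending only on the language and the number of variables. Hence, for every fixed tractable finite-valued language, one minimum cut minimizes the excess over the sum of the termwise minima to within a constant factor.

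**Key words**: Reduced ideals, Posets, Minimum cuts, Valued constraint satisfaction, Majority operations

**AMS subject classifications**: 90C27; 06A07, 08A70, 68Q25

**Abbreviated title**: Reduced ideals and tractable finite-valued cores

## 1. Introduction

Reduced ideals first appeared in the work of Ando, Fujishige and Nemoto [1] on the signed posets of Reiner [18]. An ideal of a signed poset gives each vertex one of the labels $+,0,-$. They encode it as an ideal of an ordinary poset on signed copies of the vertices. An ordinary ideal that encodes nothing is *reduced* by discarding every pair of opposite copies that it contains, and what remains encodes an ideal of the signed poset. We ask which minimization problems have their optimal solutions described in this way.

Let $D$ be a finite set of *labels*. A *language* $\Gamma$ is a finite set of functions $f:D^k\to\mathbf Q$, where $k$ may vary with $f$. An *instance* on a set $V$ of $n$ variables is a function

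$$F(x)=\sum_{i=1}^m w_i f_i(x_{v_{i1}},\dots,x_{v_{ik_i}})\qquad(x\in D^V)\tag{1.1}$$

with $f_i\in\Gamma$ and rational $w_i\ge0$. We assume that every variable occurs in some term. Denote by $\Gamma_c$ the language obtained by allowing arguments of the members of $\Gamma$ to be fixed to labels. A function is *expressible* if it is obtained from an instance over $\Gamma_c$ by minimizing over some variables and adding a rational constant.

Operations $h:D^k\to D$ act on tuples coordinatewise. An operation is *symmetric* if it is unchanged by permuting its arguments. A *fractional polymorphism* of $\Gamma_c$ is a probability distribution $\omega$ on the $k$-ary operations such that

$$\mathbf E_{h\sim\omega}\,f(h(x^1,\dots,x^k))\le\frac1k\sum_{j=1}^k f(x^j)\tag{1.2}$$

for all $f\in\Gamma_c$ and all tuples $x^1,\dots,x^k$. Then (1.2) holds for all expressible $f$ as well. We call $\omega$ symmetric if all operations in its support are symmetric. A language is a *core* if for each label there is an instance all of whose minimizers use that label.

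We use the following published facts.

(F1) For every language there is $D'\subseteq D$ such that the restriction to $D'$ is a core and every instance has a minimizer with values in $D'$ ([19]).

(F2) If $\Gamma$ is a core, then for each $a\in D$ some expressible unary function $u_a$ has $a$ as its only minimizer ([12], [19]).

(F3) If $\Gamma$ is a core, then exactly one of the following holds ([19], [15]).

- (T) $\Gamma_c$ has symmetric fractional polymorphisms of all arities $k\ge2$, and the basic linear programming relaxation of every instance $F$ over $\Gamma_c$ has value $\min F$.
- (H) Some expressible binary function has the set of minimizers $\{(a,b),(b,a)\}$ with $a\ne b$, and minimization over $\Gamma$ is NP-hard.

(F4) An operation preserves the set of minimizers of every instance over $\Gamma_c$ if and only if it has positive probability under some fractional polymorphism of $\Gamma_c$ ([20]).

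We call a language *tractable* if its core satisfies (T).

The structure of the set of all minimizers has so far been found class by class. For cuts it is the family of ideals of a poset (Picard and Queyranne [17]). Representations are also known for $k$-submodular functions (Hirai and Oki [11]) and for submodular functions on modular semilattices (Hirai and Nakashima [10]). Iwata, Wahlström and Yoshida [14] represent certain $k$-submodular functions exactly by cuts, with a reduction of the above kind. Exact representation by cuts fails already for Boolean submodular functions of four variables ([21]), and Iwamasa [13] proves further negative results in a framework that allows encodings and retractions. For constraints without costs, Carvalho, Dalmau and Krokhin [6] characterize the retracts of lattices by a duality for caterpillars. To our knowledge it was not known that the minimizers of an arbitrary tractable core have this form.

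Section 2 shows that the sets of minimizers of a tractable core are connected and are closed under a majority operation. Section 3, the main step, shows that certain systems of binary relations are solvable as soon as every walk in them is solvable. In Section 4 we deduce that a core is tractable if and only if its minimizers are represented by reduced ideals. Section 5 extends the representation from minimizers to function values, up to a constant factor, and gives the approximation algorithm.

## 2. The Operations That Preserve Minimizers

In this section and the next, $\Gamma$ is a tractable core with $|D|\ge2$, and $\omega$ is a binary symmetric fractional polymorphism of $\Gamma_c$.

Let $\mathcal C$ be the set of all operations described in (F4). They preserve the set of minimizers of every expressible function. The set $\mathcal C$ contains the projections and is closed under composition. By (F2) its members are idempotent, that is, $h(a,\dots,a)=a$. By (T) it contains symmetric operations of all arities.

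A subset of $D^r$ is *invariant* if it is closed under $\mathcal C$. An *algebra* is a nonempty invariant set, and an *edge* is an algebra with two elements. For algebras $A,B$ and an invariant relation $R\subseteq A\times B$, write $R(a)=\{b\mid(a,b)\in R\}$. The sets $R(a)$ and $R^{-1}(b)$ are the *fibers* of $R$. We call $R$ *subdirect* if it projects onto both $A$ and $B$. Singletons are invariant, and so are the intersections, projections, compositions and fibers of invariant relations.

**Lemma 2.1:** *Let $R\subseteq D^r$ be an algebra on which no two coordinates coincide. Then $R$ is the set of minimizers of an expressible function.*

(Proof) Let $R=\{t^1,\dots,t^k\}$. Regard a $k$-ary operation $g$ as an assignment to variables indexed by $D^k$. For each $k$-ary $h\notin\mathcal C$ choose an instance $F_h$ and minimizers $x^1,\dots,x^k$ of it such that $h(x^1,\dots,x^k)$ is not a minimizer. The sum over $h$ of the functions $g\mapsto F_h(g(x^1,\dots,x^k))$ is minimized precisely by the $k$-ary members of $\mathcal C$. Minimize it over all variables except the $r$ distinct ones $(t^1_i,\dots,t^k_i)$. The result has the set of minimizers $\{g(t^1,\dots,t^k)\mid g\in\mathcal C\}=R$. □

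The next theorem adapts to arbitrary algebras the study of two-element sets of minimizers by Thapper and Živný [19].

**Theorem 2.2:** *(i) For every edge $\{a,b\}$ and $g\sim\omega$, the element $g(a,b)=g(b,a)$ equals each of $a$ and $b$ with probability $1/2$.*

*(ii) Any two elements of an algebra $R$ are joined by a path of edges contained in $R$.*

(Proof) For $t\in D^r$ put $u_t(x)=\sum_i u_{t_i}(x_i)$. This expressible function has $t$ as its only minimizer.

(i) We have $g(a,b)\in\{a,b\}$. Inequality (1.2) for $u_a$ shows that $b$ has probability at most $1/2$. The same holds with $a$ and $b$ interchanged.

(ii) After deleting repeated coordinates, we may assume by Lemma 2.1 that $R$ is the set of minimizers of an expressible $f$. Put $p(x)=(u_t(x))_{t\in R}$ and consider the polyhedron

$$P=\operatorname{conv}p(R)+\mathbf R^R_{\ge0}.\tag{2.1}$$

Each $t\in R$ is the only minimizer of coordinate $t$ of $p$. Hence the points $p(t)$ are distinct and are exactly the vertices of $P$.

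The vertices of $P$ are connected by its bounded one-dimensional faces. Such a face, with ends $p(a)$ and $p(b)$, is the optimal face for a nonnegative rational vector $\lambda$, and it contains no other point of $p(R)$. Therefore, for large $M$, the expressible function $Mf+\sum_t\lambda_tu_t$ has the set of minimizers $\{a,b\}$. So $\{a,b\}$ is an edge. □

**Theorem 2.3:** *The set $\mathcal C$ contains a majority operation, that is, a ternary $\mu$ with $\mu(a,a,b)=\mu(a,b,a)=\mu(b,a,a)=a$ for all $a,b\in D$.*

(Proof) We first prove the following claim. Let $A_1,A_2,A_3$ be algebras, let $R\subseteq A_1\times A_2\times A_3$ be invariant, and let $a\in A_1\times A_2\times A_3$. If for each $j$ some member of $R$ agrees with $a$ outside position $j$, then $a\in R$.

Take a counterexample with $|A_1|+|A_2|+|A_3|$ minimum, and put

$$P=\{x\mid(x,a_2,a_3)\in R\},\qquad P^+=\{x\mid\exists y,z:\ (x,y,a_3),(x,a_2,z)\in R\}.\tag{2.2}$$

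Then $P^+$ is an algebra, $\emptyset\ne P\subseteq P^+$, and $a_1\in P^+-P$. By Theorem 2.2(ii) there is an edge $\{b,b'\}\subseteq P^+$ with $b\notin P$ and $b'\in P$. Restricting $A_1$ to this edge and replacing $a_1$ by $b$ gives another counterexample. Hence $|A_1|=2$, and likewise $|A_2|=|A_3|=2$.

Rename the elements so that $A_j=\{0,1\}$ and $a=000$. Then $100,010,001\in R$. Let $g\sim\omega$. If $g(0,1)=0$ held on two of the three algebras, say the first two, we would have $g(100,010)=000\in R$. So it holds on at most one of them. But by Theorem 2.2(i) the expected number of algebras on which it holds is $3/2$. This contradiction proves the claim.

Now let $I_j$ be the set of triples over $D$ whose $j$th entry differs from the other two, these two being equal. Let $A_j=D^{I_j}$, and let $R$ consist of the restrictions to $I_1\cup I_2\cup I_3$ of the ternary members of $\mathcal C$. Let $a$ assign to each triple its repeated entry. The $j$th projection agrees with $a$ outside $I_j$. By the claim $a\in R$, and idempotence gives the result. □

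Fix such a $\mu$. Following the terminology of Barto and Kozik [4], call an invariant subset $C$ of an algebra $A$ *absorbing* if $\mu(x,y,z)\in C$ whenever $x,y,z\in A$ and at least two of them lie in $C$. Singletons and the empty set are absorbing.

The fibers of a subdirect $R\subseteq A\times B$ are absorbing. Indeed, for $b,b'\in R(a)$ and $z\in B$ choose $a'$ with $(a',z)\in R$, and apply $\mu$ to $(a,b),(a,b'),(a',z)$ in any order. We also need the standard Helly property (cf. [3]).

**Lemma 2.4:** *If nonempty absorbing subsets $C_1,\dots,C_k$ of an algebra intersect pairwise, then they have a common element.*

(Proof) For $k\ge3$ choose, by induction, $x_j\in\bigcap_{i\ne j}C_i$ for $j=1,2,3$. Then $\mu(x_1,x_2,x_3)$ lies in every $C_i$. □

## 3. The Problem of Solving Consistent Systems

A *link* between algebras $A$ and $B$ is an invariant relation $R\subseteq A\times B$ such that each $R(a)$ is absorbing in $B$ and each $R^{-1}(b)$ is absorbing in $A$. The graph of a coordinate projection is a link. A link remains a link when $A$ and $B$ are replaced by smaller algebras and the relation is restricted to them.

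A *system* is a finite graph, with parallel lines allowed, that has an algebra $B_v$ at each vertex $v$ and a link on each line. A *solution* chooses $x_v\in B_v$ for all $v$ so that all links hold.

For a walk $c$, let $R_c$ be the composition of the links along $c$. For a walk of length zero it is the equality relation. Thus, in solving a walk, different visits to a vertex may receive different values. For a set $C$ put $Cc=\bigcup_{a\in C}R_c(a)$. The system is *consistent* if $R_c\ne\emptyset$ for every walk $c$.

We shall show that every consistent system has a solution. We begin with systems on a path.

**Lemma 3.1:** *Consider a system on the path $0,1,\dots,n$, together with a nonempty collection of marks. A mark is a vertex $i$ with an absorbing subset $C$ of $B_i$. Suppose that for any two marks $(i,C)$ and $(j,C')$, possibly equal, and every walk $c$ from $i$ to $j$, we have $Cc\cap C'\ne\emptyset$. Then there is a solution with $x_i\in C$ for every mark $(i,C)$.*

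(Proof) We use induction on $n$. The case $n=0$ is Lemma 2.4, so let $n\ge1$.

Write $\mathrm{Sol}_r$ for the set of solutions of the subpath $r,\dots,n$. Call $Cc$ a *derived set* if $(i,C)$ is a mark and $c$ is a walk from $i$ to $n$. If $c$ stays in $r,\dots,n$, then

$$\{x\in\mathrm{Sol}_r\mid x_n\in Cc\}\text{ is absorbing in }\mathrm{Sol}_r.\tag{3.1}$$

Indeed, any member of $\mathrm{Sol}_r$ yields a solution of the walk $c$. Applying $\mu$ to it and to two solutions of $c$ that start in $C$ gives a solution of $c$ that starts in $C$.

We claim that some $x\in\mathrm{Sol}_0$ has $x_n$ in all derived sets. By (3.1) and Lemma 2.4 it suffices to treat two derived sets $S=Cc$ and $S'=C'c'$, possibly equal.

Let $a$ be the least vertex visited by $c$. Replace the part of $c$ after a visit to $a$ by the straight walk $a,a+1,\dots,n$. This can only shrink $S$, since a member of $\mathrm{Sol}_a$ solves every walk within $a,\dots,n$. Do the same for $c'$, and assume that its least vertex is at least $a$. The hypothesis, applied to $c$ followed by the reverse of $c'$, gives $S\cap S'\ne\emptyset$. As $c$ ends with the straight walk from $a$, some $x\in\mathrm{Sol}_a$ has $x_n\in S\cap S'$.

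Suppose that some $x\in\mathrm{Sol}_r$ has $x_n\in S\cap S'$, where $1\le r\le a$. Apply the hypothesis to the walk that follows $c$, goes straight to $r-1$, returns straight to $n$, and follows $c'$ backwards. We obtain $y\in B_{r-1}$ and two members of $\mathrm{Sol}_{r-1}$ with value $y$ at $r-1$, one ending in $S$ and the other in $S'$. Let $E\subseteq B_r$ be the fiber of $y$ under the link between $r-1$ and $r$. The conditions

$$x_n\in S,\qquad x_n\in S',\qquad x_r\in E\tag{3.2}$$

define three absorbing subsets of $\mathrm{Sol}_r$ that intersect pairwise. A common element extends by $y$ to a member of $\mathrm{Sol}_{r-1}$ with $x_n\in S\cap S'$. Continuing down to $r=0$ proves the claim.

Take $x$ as in the claim. Delete vertex $n$ and its marks, and add the mark $(n-1,E')$, where $E'\subseteq B_{n-1}$ is the fiber of $x_n$. The hypothesis holds between an old mark and the new one, because $x_n$ lies in all derived sets. It holds between the new mark and itself, because $x$ solves every closed walk at $n-1$. By induction the shorter path has a solution respecting its marks, and this solution extends by $x_n$. Finally, $x_n$ respects the marks at $n$, since these are derived sets. □

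**Lemma 3.2:** *In a consistent system let $C\subseteq B_v$ be absorbing, and suppose that $R_c$ meets $C\times C$ for every closed walk $c$ at $v$. Then the system remains consistent when $B_v$ is replaced by $C$.*

(Proof) Unfold a walk that visits $v$ into a system on a path, and mark each visit to $v$ with $C$. A walk along this path between two marks is a closed walk at $v$ in the given system. So Lemma 3.1 applies. □

The next lemma supplies sets $C$ for Lemma 3.2. Its division into a connected and a disconnected case is familiar from absorption theory (cf. [4]). The use of an edge in the first case is where the finiteness of the costs enters.

**Lemma 3.3:** *Let $X,Y$ be algebras, and let $K\subsetneq X\times Y$ be invariant and subdirect. Let $\mathcal M$ be a family of invariant subsets of $Y\times Y$ such that both projections of every $M\in\mathcal M$ meet $K(x)$ for every $x\in X$. Then there is a nonempty absorbing $C\subsetneq Y$ such that every $M\in\mathcal M$ meets $C\times C$.*

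(Proof) Regard $K$ as a bipartite graph. Put $Z_j=X$ for odd $j$ and $Z_j=Y$ for even $j$. Let $H_j\subseteq Z_j\times Y$ consist of the pairs joined by a walk of length $j$. Each $H_j$ is invariant and subdirect.

*Case 1: $K$ is connected.* Then $H_j=Z_j\times Y$ for all large $j$. Let $j\ge1$ be the largest index for which this fails, and put $H=H_j$.

Since $H_{2j}=Y\times Y$, the absorbing sets $H^{-1}(y)$ $(y\in Y)$ intersect pairwise. By Lemma 2.4 some $z\in Z_j$ has $H(z)=Y$. Not every element of $Z_j$ has this property. So by Theorem 2.2(ii) there is an edge $\{z,z'\}\subseteq Z_j$ with $H(z)=Y$ and $C:=H(z')\ne Y$. The set $C$ is absorbing and contains $K(x)$ for some $x$.

By Theorem 2.2(i) some $g\in\mathcal C$ satisfies $g(z,z')=g(z',z)=z'$. The invariance of $H$ gives

$$g(b,y)\in C,\qquad g(y,b)\in C\qquad(b\in C,\ y\in Y).\tag{3.3}$$

Every $M\in\mathcal M$ contains pairs $(b,y)$ and $(y',b')$ with $b,b'\in C$. Applying $g$ to them gives a pair in $M\cap(C\times C)$.

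*Case 2: $K$ is disconnected.* Its components induce an equivalence relation on $Y$ with at least two classes. This relation is invariant, since it equals $H_j$ for large even $j$. Let $\theta$ be a maximal invariant equivalence relation that contains it and differs from $Y\times Y$. Each class of $\theta$ contains some $K(x)$, and hence meets both projections of every $M\in\mathcal M$.

The composition $M^\theta=\theta M\theta$ is therefore subdirect. Its components induce, on each side, an invariant equivalence relation containing $\theta$. By maximality, either $M^\theta$ is connected or it induces a permutation of the classes of $\theta$.

If some $M^\theta$ is connected and differs from $Y\times Y$, apply Case 1 with $M^\theta$ in place of $K$. The hypothesis holds because its fibers are nonempty unions of classes.

Otherwise every $M^\theta$ equals $Y\times Y$ or induces a permutation. Choose representatives $y_1,\dots,y_r$ of the classes and a symmetric $r$-ary $h\in\mathcal C$, and put $y=h(y_1,\dots,y_r)$. For each $M$ there is a permutation $\pi$ with $(y_i,y_{\pi(i)})\in M^\theta$ for all $i$, so that $(y,y)\in M^\theta$. The class $C=\theta(y)$ is as required. □

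**Theorem 3.4:** *Every consistent system has a solution.*

(Proof) Let $\Sigma$ be consistent and let $v$ be a vertex. We show that $B_v$ can be replaced by a singleton without losing consistency. Doing so at each vertex in turn yields a solution.

An *extension* is a consistent system that contains $\Sigma$ unchanged and has a distinguished path

$$v=t_0,\ t_1,\ \dots,\ t_k\qquad(k\ge1),\tag{3.4}$$

called its *tail*. We require that $t_1,\dots,t_k$ lie outside $\Sigma$ and on no other lines, and that the first link of the tail be contained in the equality relation. An extension exists: join a copy of $v$ to $v$ by equality.

Put $Y=B_{t_k}$. Let $K\subseteq B_v\times Y$ be the relation of the walk (3.4), and let $X$ be its projection to $B_v$. Choose an extension for which $(|X|,k,|Y|)$ is lexicographically minimum.

*Step 1. For every walk $c$ ending at $t_k$, the second projection of $R_c$ meets $K(x)$ for every $x\in X$.*

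Otherwise the walk $d$ that follows the tail and then follows $c$ backwards has a relation whose first projection is a proper subset of $X$. Attach to $v$ a new path, consisting of an equality link followed by a fresh copy of $d$. Dropping the new equality steps maps every walk of the enlarged system to an old walk with the same relation. So the enlarged system is consistent. With the new path as its tail, it contradicts the minimality of $|X|$.

*Step 2. Let $Y'\subseteq Y$ be an algebra such that $K(x)\cap K(x')$ meets $Y'$ whenever it is nonempty. Then $Y'=Y$.*

We show that replacing $Y$ by $Y'$ preserves consistency, so that the assertion follows from minimality. Take a walk visiting $t_k$. By prolonging it we may assume that it starts and ends at $v$. Cut it at its visits to $v$. Each piece that visits $t_k$ stays in the tail. Replace each such piece by the straight trip from $v$ to $t_k$ and back, and solve the resulting walk in the given extension.

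Suppose that one of these trips starts with value $x$ and ends with value $x'$. Then $K(x)\cap K(x')$ contains some $y\in Y'$. So the tail has two solutions ending in $y$, one starting with $x$ and the other with $x'$. Solve the original piece by using the first until $t_k$ is reached for the first time, and the second from then on. This solves the original walk with all values at $t_k$ in $Y'$.

*Step 3. The algebra $Y$ is a singleton.*

Step 2, applied to the second projection of $K$, shows that $K$ is subdirect in $X\times Y$. Suppose that $|Y|\ge2$. Step 2, applied to a singleton, shows that $K\ne X\times Y$.

By Step 1 the relations of the closed walks at $t_k$ satisfy the hypothesis of Lemma 3.3. By that lemma and Lemma 3.2 we can replace $Y$ by a smaller algebra and keep consistency. This does not increase $|X|$ or $k$, a contradiction.

*Step 4.* Let $Y=\{y\}$, and let $C\subseteq B_{t_{k-1}}$ be the fiber of $y$ under the last link of the tail. It is absorbing. A closed walk $c$ at $t_{k-1}$ can be prolonged to $t_k$ at both ends, so $R_c$ meets $C\times C$.

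If $k\ge2$, use Lemma 3.2 to replace $B_{t_{k-1}}$ by $C$, and delete $t_k$. This gives an extension with the same $X$ and a shorter tail, a contradiction. Hence $k=1$ and $C=\{y\}\subseteq B_v$. By Lemma 3.2, $\Sigma$ remains consistent when $B_v$ is replaced by $\{y\}$. □

## 4. The Reduction to Ideals of a Poset

Let $\Lambda$ be the set of nonempty proper subsets of $D$, and encode a label $a$ by

$$\sigma(a)=\{S\in\Lambda\mid a\in S\}.\tag{4.1}$$

A *lattice polynomial* is an expression in variables built with $\cup$ and $\cap$. Given a map $\rho:2^\Lambda\to D$, each lattice polynomial $\varphi$ defines an operation

$$h_\varphi(a_1,\dots,a_k)=\rho\big(\varphi(\sigma(a_1),\dots,\sigma(a_k))\big).\tag{4.2}$$

The passage from walks to lattices in the next proof follows Carvalho, Dalmau and Krokhin [6].

**Theorem 4.1:** *For every tractable core there is a map $\rho:2^\Lambda\to D$ such that $\rho(\sigma(a))=a$ for all $a\in D$, and $h_\varphi\in\mathcal C$ for every lattice polynomial $\varphi$.*

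(Proof) The case $|D|=1$ is trivial. An *up-family* on an algebra $A$ is a family of subsets of $A$ that is closed under supersets, contains $A$ and does not contain $\emptyset$. We identify an up-family on $D$ with its part in $\Lambda$. For an up-family $\mathcal W$ on $A$ and a map $\pi:A\to D$, the family

$$\pi_*\mathcal W=\{S\subseteq D\mid\pi^{-1}(S)\in\mathcal W\}\tag{4.3}$$

is an up-family on $D$.

Construct a system with two kinds of vertices.

(i) For each up-family $\mathcal U$ on $D$ take a vertex with algebra $D$.

(ii) For each algebra $R\subseteq D^2$ and each up-family $\mathcal W$ on $R$ take a vertex with algebra $R$. For $j=1,2$ join it to the vertex $(\pi_j)_*\mathcal W$ by the graph of the projection $\pi_j:R\to D$.

Along any walk, the set of values that can be reached belongs to the up-family of the current vertex. This is true at the start. It is preserved at each step, since $T\in\mathcal W$ implies $\pi_j(T)\in(\pi_j)_*\mathcal W$, and $S\in(\pi_j)_*\mathcal W$ implies $\pi_j^{-1}(S)\in\mathcal W$. As no up-family contains $\emptyset$, the system is consistent.

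By Theorem 3.4 it has a solution. Let $\rho(\mathcal U)$ be the value at the vertex $\mathcal U$, and define $\rho$ arbitrarily on the other subsets of $\Lambda$. For all $R$ and $\mathcal W$ as in (ii),

$$\big(\rho((\pi_1)_*\mathcal W),\ \rho((\pi_2)_*\mathcal W)\big)\in R.\tag{4.4}$$

Given $x^1,\dots,x^k\in R$, let $\mathcal W$ be the value of $\varphi$ at the up-families $\{T\subseteq R\mid x^l\in T\}$ $(l=1,\dots,k)$. Then $(\pi_j)_*\mathcal W=\varphi(\sigma(x^1_j),\dots,\sigma(x^k_j))$. So (4.4) says that $h_\varphi$ preserves every algebra in $D^2$.

Now let $A\subseteq D^r$ be any algebra, and let $y$ be the value of $h_\varphi$ at members of $A$. For all $i,j$, possibly equal, the pair $(y_i,y_j)$ lies in the corresponding projection of $A$. Thus the absorbing sets $\{x\in A\mid x_i=y_i\}$ are nonempty and intersect pairwise, and $y\in A$ by Lemma 2.4. Hence $h_\varphi\in\mathcal C$. Taking for $\varphi$ a single variable and using idempotence gives $\rho(\sigma(a))=a$. □

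Fix this $\rho$. For a set $V$ of variables put $\hat V=V\times\Lambda$. For $x\in D^V$ and $J\subseteq\hat V$ define

$$\sigma(x)=\{(v,S)\mid x_v\in S\},\qquad \rho(J)_v=\rho(\{S\mid(v,S)\in J\}).\tag{4.5}$$

Add a source $s$ and a sink $t$. A *pair on $V$* is an ordered pair $(p,q)$ with $p\in\hat V\cup\{s\}$ and $q\in\hat V\cup\{t\}$. We say that $J$ *cuts* $(p,q)$ if $p\in J\cup\{s\}$ and $q\notin J$.

Suppose that for each pair $(p,q)$ cut by $J$ we are given $x^{pq}\in D^V$ such that $\sigma(x^{pq})$ also cuts it. Then

$$J=\bigcup_{p\in J\cup\{s\}}\ \bigcap_{q\in(\hat V-J)\cup\{t\}}\sigma(x^{pq}).\tag{4.6}$$

Indeed, the intersection for $p$ omits every $q\notin J$, and it contains $p$ if $p\ne s$. Consequently, $\rho(J)$ is the value of an operation $h_\varphi\in\mathcal C$ at the tuples $x^{pq}$.

Let $F$ be an instance over $\Gamma_c$. Let $V_i$ be the set of variables of its $i$th term, and let $R_i$ be the projection to $V_i$ of the set of minimizers of $F$. Construct a directed graph $\hat G(F)$ on $\hat V\cup\{s,t\}$ as follows. For each $i$, its arcs include every pair on $V_i$ that is cut by no $\sigma(x)$ with $x\in R_i$, and there are no other arcs.

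Call $J\subseteq\hat V$ an *ideal* of $\hat G(F)$ if it cuts no arc. These sets correspond to the ideals of an ordinary poset: delete the vertices that are reachable from $s$ or can reach $t$, and contract the strongly connected components. Call an ideal $J$ *reduced* if $J=\sigma(\rho(J))$.

**Theorem 4.2:** *Let $\Gamma$ be a fixed tractable core and let $F$ be an instance over $\Gamma_c$ with $n$ variables and $m$ terms.*

*(i) For every ideal $J$ of $\hat G(F)$, the assignment $\rho(J)$ minimizes $F$, and $\sigma(\rho(J))$ is a reduced ideal.*

*(ii) The map $\sigma$ is a bijection from the minimizers of $F$ to the reduced ideals of $\hat G(F)$.*

*(iii) The graph $\hat G(F)$ has $n|\Lambda|+2$ vertices and $O(m)$ arcs, and can be constructed in polynomial time.*

(Proof) By (T) and linear programming duality we can write

$$F(x)=\min F+\sum_{i=1}^m r_i(x|_{V_i})\tag{4.7}$$

with nonnegative functions $r_i$. Each $r_i$ vanishes on $R_i$. Hence $x$ minimizes $F$ if and only if $x|_{V_i}\in R_i$ for all $i$.

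Let $J$ be an ideal. A pair on $V_i$ cut by $J$ is not an arc, so it is cut by $\sigma(x^{pq})$ for some $x^{pq}\in R_i$. Since $R_i$ is an algebra, (4.6) on $V_i$ gives $\rho(J)|_{V_i}\in R_i$. Thus $\rho(J)$ is a minimizer.

Conversely, for every minimizer $x$ the set $\sigma(x)$ is an ideal by construction, and it is reduced because $\rho(\sigma(x))=x$. This proves (i) and (ii).

Each term contributes a bounded number of arcs. To decide whether a tuple lies in $R_i$, fix the variables of $V_i$ accordingly and compare the resulting minimum with $\min F$. Both values are given by linear programs, by (T). This proves (iii). □

The map $J\mapsto\sigma(\rho(J))$ plays the part of the reduction in [1], and (i) and (ii) are the counterparts of Theorems 2.2 and 2.3 there. The representation exists only for tractable cores, whatever encoding is used.

**Theorem 4.3:** *A core $\Gamma$ is tractable if and only if there are a finite set $\Lambda'$ and maps $\sigma':D\to2^{\Lambda'}$ and $\rho':2^{\Lambda'}\to D$ with the following property. For every instance $F$ over $\Gamma_c$, the map $\rho'$, applied to each variable, sends every set generated by unions and intersections from the encodings of the minimizers of $F$ to a minimizer of $F$.*

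(Proof) For a tractable core this follows from Theorem 4.1. Otherwise (H) holds, and some instance has two variables on which its minimizers take precisely the values $(a,b)$ and $(b,a)$ with $a\ne b$. Take one minimizer of each kind. The union of their encodings equals $\sigma'(a)\cup\sigma'(b)$ at both variables. So $\rho'$ gives the two variables the same label, and the result is not a minimizer. □

Finite costs are essential. Languages of Horn clauses, with infinite cost for a violated clause, are solvable in polynomial time, but their solution sets need not be closed under any majority operation.

## 5. The Problem of Approximating Cost Functions by Cuts

Let $\Gamma$ be a tractable core, and let $f$ be a nonnegative expressible function of a set $V$ of $k$ variables. Give each pair on $V$ the capacity

$$c_f(p,q)=\min\{f(x)\mid\sigma(x)\text{ cuts }(p,q)\},\tag{5.1}$$

where the minimum of the empty set is $+\infty$. Let $\mathrm{cut}_f(J)$ be the total capacity of the pairs cut by $J$. For submodular set functions, capacities of this form are due to Devanur et al. [9]; see also [2].

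**Theorem 5.1:** *For every tractable core $\Gamma$ and every $k$ there is a constant $\kappa$ such that every nonnegative expressible function $f$ of $k$ variables satisfies*

$$\mathrm{cut}_f(\sigma(x))\le\kappa f(x)\quad(x\in D^V),\qquad f(\rho(J))\le\kappa\,\mathrm{cut}_f(J)\quad(J\subseteq\hat V).\tag{5.2}$$

(Proof) There are $(k|\Lambda|+1)^2$ pairs, and each pair cut by $\sigma(x)$ has capacity at most $f(x)$. This gives the first inequality.

For the second, assume that $\mathrm{cut}_f(J)$ is finite. For each pair cut by $J$ choose $x^{pq}$ attaining (5.1). By (4.6), $\rho(J)$ is the value of some $h_\varphi\in\mathcal C$ at these tuples, where $\varphi$ depends only on $J$. By (F4), $h_\varphi$ has probability $\varepsilon_\varphi>0$ under a fractional polymorphism of $\Gamma_c$, which we choose independently of $f$. Since $f\ge0$, inequality (1.2) gives

$$\varepsilon_\varphi f(\rho(J))\le\sum_{(p,q)\text{ cut by }J}f(x^{pq})=\mathrm{cut}_f(J).\tag{5.3}$$

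For a given $k$ there are only finitely many sets $J$, so the numbers $1/\varepsilon_\varphi$ are bounded. □

No encoding gives (5.2) for a core satisfying (H). The cuts of capacity zero are closed under union, so the argument of Theorem 4.3 applies to the function in (H) after its minimum is subtracted.

For an instance (1.1), define the *excess* of $x$ by

$$E(x)=F(x)-\sum_{i=1}^m w_i\min f_i.\tag{5.4}$$

Constant-factor approximation was known for constraints closed under lattice operations (Kun et al. [16]). The general question for constraint languages is studied in [8], and path obstructions for constraints closed under a majority operation in [7]. We obtain the following for all tractable languages, whether or not they are cores.

**Theorem 5.2:** *For every tractable language $\Gamma$ there is a constant $\kappa'$ with the following property. Given an instance with $m$ terms, one minimum cut in a network of size $O(m)$ yields an assignment $x$ with $E(x)\le\kappa'\min E$. For integer weights at most $W$, where $W\ge2$, this takes deterministic time $m^{1+o(1)}\log W$.*

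(Proof) Subtract from each function of $\Gamma$ its minimum, and restrict to a core. By (F1) this does not change $\min E$. For each term take the network (5.1) with capacities multiplied by $w_i$, omitting terms of weight zero. Identify the vertices that belong to the same variable and the same member of $\Lambda$, and identify all sources and all sinks.

Let $\mathrm{cut}$ be the cut function of the resulting network, let $J$ minimize it, and let $x^*$ minimize $E$ over the core. Take $\kappa$ from Theorem 5.1, large enough for all arities in $\Gamma$. Summing (5.2) over the terms gives

$$E(\rho(J))\le\kappa\,\mathrm{cut}(J)\le\kappa\,\mathrm{cut}(\sigma(x^*))\le\kappa^2E(x^*).\tag{5.5}$$

The finite capacities become integers of size $O(W)$ after multiplication by a constant depending on $\Gamma$. The infinite ones can be replaced by a number exceeding the sum of the finite ones. The time bound then follows from the maximum flow algorithm of [5]. □

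In particular, for a fixed tractable language all terms of positive weight can be minimized simultaneously if and only if this network has no path of positive capacity from $s$ to $t$. This can be tested in linear time. We do not claim a faster algorithm for exact minimization in general: the graph of Theorem 4.2 is computed by linear programming, and Theorem 5.2 loses a constant factor.
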